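# A Robust Chow Theorem for Smoothed Data and Markov Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

The Chow parameters problem asks for a halfspace $f$ on $\{\pm1\}^n$, given estimates of the correlations $\mathbb E f(X)$ and $\mathbb E f(X)X_j$. Known guarantees require $X$ to be uniform or of another special form, and for arbitrary $X$ the estimates must be exponentially precise. We determine what happens when the attributes are strongly dependent but slightly noisy. There are two main results.

(1) Suppose that $X$ comes from an arbitrary distribution by flipping each bit with probability $\sigma\le1/4$, and let $m\asymp\sigma^{-1}\log(1/\epsilon)$ be at most $n$. The worst-case precision that determines $f$ to error $\epsilon$ is $n^{-1/2}m^{-\Theta(m)}$. The positive result extends to Markov random fields of bounded order and width, including low-temperature Ising models. It follows from a stronger fact: every halfspace has one exact representation with a good margin under all these distributions at once. The proof uses the volume of a zonotope in place of concentration of the data.

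(2) It is not enough for each bit to be unpredictable from the others. Under that weaker assumption the precision is $n^{-\Theta(\log(1/\epsilon))}$.

## 1 Introduction

Let $X$ be a random vector in $\{\pm1\}^n$ and write $\bar x=(1,x)$. The *Chow vector* of $g:\{\pm1\}^n\to[-1,1]$ is $\chi(g)=\mathbb E[g(X)\bar X]$. Chow [Cho61] showed that a halfspace is determined by its Chow vector. A learner can only estimate this vector, so the relevant quantity is
$$\kappa_X(\epsilon)=\inf\{\|\chi(f)-\chi(g)\|_2:\ f\text{ a halfspace},\ |g|\le1,\ \mathbb E|f(X)-g(X)|\ge\epsilon\}.$$
A lower bound on $\kappa_X$ is called a *robust Chow theorem*. Such bounds underlie learning from one attribute per example [BD98, BDJKS98] and the approximation of halfspaces by small integer weights.

For uniform $X$, work of Goldberg [Gol06] and of O'Donnell and Servedio [OS11] led to the bound $\kappa_X(\epsilon)\ge\epsilon^{O(\log^2(1/\epsilon))}$ of De, Diakonikolas, Feldman and Servedio [DDFS14]. These authors showed that $\epsilon^{O(\log\log(1/\epsilon))}$ is the best one could hope for, and asked for the optimal bound. Their estimate is still the one used in recent work [Rob26].

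Much less is known for other distributions on the cube. There are low-weight approximators for constant-bias product distributions and for distributions with high bounded independence [DS13], and there are results for the distribution behind the Shapley value [DDS17]. Some assumption is necessary, since Håstad's halfspace [Hås94] gives distributions with $\kappa_X(1)\le n^{-\Omega(n)}$.

We ask whether a little noise is assumption enough. With Gaussian noise every hyperplane has a margin on most of the data, which is the basis of Blum and Dunagan's smoothed analysis of the Perceptron [BD02]. With bit flips this is false, so a good hyperplane has to be constructed. The constructions for uniform $X$ use the fact that a vector $\eta$ of small weights contributes about $\|\eta\|_2$ to the linear form. For dependent data it can contribute $\|\eta\|_1$, and this contribution can be correlated with the other attributes.

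Anderson, Goyal, Nandi and Rademacher [AGNR17] met a failure of second moments in heavy-tailed independent component analysis. They replaced the covariance matrix by the centroid body, and they worked with that body through explicit descriptions as a set of correlations and as a zonotope. The first description identifies the set of Chow vectors as a centroid body. A zonotope also appears in our proof, where its volume lets us control all inputs simultaneously, without any concentration.

**Our contributions.** Put $m=\lceil\sigma^{-1}\ln(12/\epsilon)\rceil$. The table gives the worst case of $\kappa_X(\epsilon)$ for small $\epsilon$ and large $n$. The classes are defined in Section 2.

| Distribution of $X$ | Precision | Theorems |
|---|---|---|
| $\sigma$-smoothed, $\sigma\le1/4$ | $n^{-1/2}m^{-\Theta(m)}$ | 11, 12 |
| Markov random field of fixed order and width | at least $n^{-1/2}\epsilon^{O(\log\log(1/\epsilon))}$ | 11 |
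| $\frac15$-unbiased | $n^{-\Theta(\log(1/\epsilon))}$ | 13 |

We know of no published robust Chow theorem for any of these classes. In the first two rows the factor $n^{-1/2}$ disappears if $X$ is centered and has bounded covariance. In particular, the uniform case of Theorem 11 matches the lower bound of [DDFS14].

*One hyperplane for all distributions.* Theorem 10 gives a single weight vector that computes $f$ exactly and has a good margin for every smoothed distribution, noise rate and error level. The data may therefore be chosen adaptively, and we obtain a smoothed mistake bound for the Perceptron on Boolean inputs.

*Shrinking weights via a volume bound.* Suppose that the weights lie near the row space of an integer matrix $A$ with $d$ rows. Whatever the distribution, $AX$ lies in a multiple of the centroid body of a random column of $A$. Integrality bounds the volume of this set by $2^d\det(AA^T)$. Enclosing it in the second-moment ellipsoid would introduce a factor $n^{d/2}$.

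*Learning.* For constant $\sigma$, halfspaces can be learned from $\tilde O(n^2)\,\epsilon^{-O(\log\log(1/\epsilon))}$ examples that each show one attribute, together with unlabeled data. The same holds with one round of locally private messages. For unrestricted distributions, private protocols of this kind need exponentially many samples [DF19].

Several steps adapt earlier ideas. Taking a vertex of a linear program to get a good representation goes back to [MTT61, OS11, DS13]. Growing a subspace until it violates Odlyzko's bound [Odl88] is the strategy of [Gol06, DDFS14, DK19]. Comparison with a lazy random walk and the use of dissociated sets are standard in inverse Littlewood–Offord theory [Hal77, TV09].

We do not determine the constants in the exponents or the best dependence on the order and width of a field. As in [DDFS14], our negative results compare a halfspace with a bounded function.

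## 2 Preliminaries

A vector $v\in\mathbb R^{n+1}$, or the affine function $\ell(x)=\langle v,\bar x\rangle$, *represents* $f:\{\pm1\}^n\to\{\pm1\}$ if $f(x)\ell(x)>0$ for every $x$. A halfspace is a function that has a representation. All implied constants are absolute.

Whenever $\sigma\in(0,1/2]$ and $\epsilon\in(0,1)$ are given, $m$ denotes $\lceil\sigma^{-1}\ln(12/\epsilon)\rceil$. Thus $e^{-m}\le e^{-\sigma m}\le\epsilon/12$.

A subspace $V\subseteq\mathbb R^n$ is *rational* if it is spanned by integer vectors. Its *height* is the volume of the torus $V/(V\cap\mathbb Z^n)$. This equals $\sqrt{\det AA^T}$ when the rows of $A$ form a basis of $V\cap\mathbb Z^n$. The zero subspace has height $1$.

**Definition 1 (Centroid body).** For an integrable random vector $Y$, the centroid body $\Gamma Y$ is the compact convex set with support function $u\mapsto\mathbb E|\langle u,Y\rangle|$.

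By [AGNR17, Proposition 10], $\Gamma Y=\{\mathbb E[g(Y)Y]:|g|\le1\}$, so $\Gamma\bar X$ is the set of Chow vectors. If $Y$ is a uniformly random column of a $d\times N$ matrix $A$, then $N\,\Gamma Y=A[-1,1]^N$ [AGNR17, Lemma 11]. We use three other published results.

* **Zonotope volume [She74].** The volume of $A[-1,1]^N$ is $2^d\sum_S|\det A_S|$, where $A_S$ ranges over the $d\times d$ submatrices of $A$.
* **Finner's inequality [Fin92].** Let $F_1,\dots,F_n\ge0$ be functions of independent random variables, each of which affects at most $t$ of the $F_j$. Then $\mathbb E\prod_jF_j\le\prod_j(\mathbb EF_j^t)^{1/t}$.
* **Håstad's theorem [Hås94].** For all large $d$, some halfspace on $\{\pm1\}^d$ has a weight of magnitude $d^{\Omega(d)}$ in every integer representation.

**Definition 2 (Input distributions).** A random vector $X\in\{\pm1\}^n$ is:

* *$\sigma$-smoothed* if it is obtained from an arbitrary random vector in $\{\pm1\}^n$ by flipping each coordinate independently with probability $\sigma$;
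* a *Markov random field of order $t$ and width $\lambda$* if $\Pr(X=x)\propto\exp(\sum_{1\le|S|\le t}\theta_Sx^S)$, where $x^S=\prod_{j\in S}x_j$ and $\sum_{S\ni j}|\theta_S|\le\lambda$ for all $j$;
* *$\sigma$-unbiased* if each coordinate takes each value with probability at least $\sigma$, conditionally on all the others;
* *$\sigma$-diffuse* if $|\mathbb Ee^{i\langle\xi,X\rangle}|\le\exp(-\sigma\sum_j\sin^2\xi_j)$ for all $\xi\in\mathbb R^n$.

Width and unbiasedness are the usual assumptions in the learning of graphical models [KM17]. Ising models are the case $t=2$. Diffuseness is the only property that our main theorems use. It is preserved under mixtures and marginals, so hidden variables are allowed.

**Lemma 3.** For $f$ with values $\pm1$, $|g|\le1$ and any function $\ell$,
$$\mathbb E[(f-g)\ell]\ge\mathbb E|f-g|-2\,\mathbb E(1-f\ell)_+.$$

*Proof.* We have $(f-g)\ell=|f-g|\,f\ell$. Now use $f\ell\ge1-(1-f\ell)_+$ and $|f-g|\le2$. ∎

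## 3 Input distributions and learning algorithms

This section checks diffuseness and then derives the algorithms from Theorem 10, which is proved in Section 4. After rescaling, that theorem gives a number $W=\sqrt n\,m^{O(m)}$ and, for each halfspace $f$, a representation $v^*$ such that
$$\|v^*\|_1\le W,\qquad\Pr(|\langle v^*,\bar X\rangle|<1)\le\epsilon/6\quad\text{for every $\sigma$-diffuse }X.\tag{1}$$

### 3.1 Smoothed data and Markov random fields

**Proposition 4.** A $\sigma$-smoothed vector is $\sigma$-diffuse. A Markov random field of order $t$ and width $\lambda$ is $\sigma$-diffuse with $\sigma=e^{-2\lambda}/(2t)$.

*Proof.* For the first claim, condition on the vector before the flips. The coordinates become independent, and
$$|\mathbb Ee^{iyX_j}|^2=1-4\sigma(1-\sigma)\sin^2y\le e^{-2\sigma\sin^2y}.$$

For the second claim we use the coupling of Edwards and Sokal [ES88]. Mark each set $S$ with probability $p_S=1-e^{-2|\theta_S|}$, independently of the other sets and of $X$. Let $\mathcal O$ be the family of marked sets with $\theta_SX^S>0$. Then
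$$\Pr(X=x,\mathcal O=O)\propto\prod_{S\in O}p_Se^{|\theta_S|}\mathbf 1[\theta_Sx^S>0]\prod_{S\notin O}e^{-|\theta_S|}.$$
Given $\mathcal O$, the coordinates that belong to no set of $\mathcal O$ are therefore uniform and independent of all other coordinates.

Let $F_j=|\cos\xi_j|$ if no marked set contains $j$, and $F_j=1$ otherwise. Conditioning on $\mathcal O$ gives $|\mathbb Ee^{i\langle\xi,X\rangle}|\le\mathbb E\prod_jF_j$. The probability that no marked set contains $j$ is at least $e^{-2\lambda}$, so
$$\mathbb EF_j^t\le\mathbb EF_j\le1-e^{-2\lambda}(1-|\cos\xi_j|)\le\exp(-\tfrac12e^{-2\lambda}\sin^2\xi_j).$$
Each mark affects at most $t$ of the $F_j$, and Finner's inequality finishes the proof. ∎

### 3.2 Learning from the Chow vector

A representation of $f$ is an outer normal of $\Gamma\bar X$ at the point $\chi(f)$, so it minimizes $\mathbb E|\langle v,\bar X\rangle|-\langle v,\chi(f)\rangle$. We modify this objective to exclude $v=0$. Learning from the Chow vector and unlabeled data is a known approach [DDFS14, DF19]. The new part is the guarantee.

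> **Subroutine 1** Supporting hyperplane of the centroid body
>
> **Input:** An estimate $\hat\chi$ of $\chi(f)$ and unlabeled samples $x^{(1)},\dots,x^{(N)}$.
>
> **Output:** A halfspace.
>
> 1. By linear programming, find a minimizer $\hat v$ of $\hat\Phi(v)=\frac1N\sum_l\max(1,|\langle v,\bar x^{(l)}\rangle|)-\langle v,\hat\chi\rangle$ subject to $\|v\|_1\le W$.
> 2. Return $x\mapsto\operatorname{sgn}\langle\hat v,\bar x\rangle$.

**Theorem 5 (Learning).** Let $X$ be $\sigma$-diffuse, let $f$ be a halfspace, and put $L=m^{O(m)}\log(2n/\delta)$. With probability $1-\delta$, one can learn $f$ to error $\epsilon$ from any of the following:

(a) $nL$ unlabeled samples and $n^2L$ labeled examples, each showing one attribute chosen in advance;

(b) $nL$ public unlabeled samples and $n^2L/\alpha^2$ users, each sending one non-interactive $\alpha$-locally private bit, where $\alpha\le1$;

(c) $n^{t+4}L$ labeled examples, each showing $t$ attributes, when $X$ is an unknown Markov random field of order $t$ and width $\lambda$, and $\sigma=e^{-2\lambda}/(2t)$.

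In (a) and (b) the running time is polynomial in the sample size.

*Proof.* Let
$$\Phi(v)=\mathbb E\big[\max(1,|\langle v,\bar X\rangle|)-f(X)\langle v,\bar X\rangle\big].$$
The integrand is nonnegative, and it is at least $1$ when $f(X)\langle v,\bar X\rangle\le0$. So $\Phi(v)$ bounds the error of $v$. By (1), $\Phi(v^*)\le\epsilon/6$. It is thus enough to minimize a function that is within $\epsilon/4$ of $\Phi$ on the ball $\|v\|_1\le W$.

The linear term is within $\epsilon/8$ once $\|\hat\chi-\chi(f)\|_\infty\le\epsilon/(8W)$. By Hoeffding's inequality this takes $nL$ examples per coordinate. In (b), each user sends one bit $f(x)\bar x_j$ by randomized response, which costs a factor $O(\alpha^{-2})$.

The other term is a $1$-Lipschitz function of $\langle v,\bar x\rangle$ with values in $[1,W]$. The Rademacher bound for $\ell_1$ balls [SB14, Chapter 26] makes its empirical mean uniformly accurate to $O(W\sqrt{\log(2n/\delta)/N})$. This is at most $\epsilon/8$ for $N=nL$, which proves (a) and (b).

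For (c), estimate every $\mathbb EX^S$ with $|S|\le t$ to within $\gamma=\epsilon^2/(64mnW^2)$. Choose a field $X'$ of order $t$ and width $\lambda$, with parameters $\theta'$, whose moments are within $\gamma$ of the estimates. The two relative entropies between $X$ and $X'$ add up to
$$\sum_S(\theta_S-\theta'_S)(\mathbb EX^S-\mathbb EX'^S)\le4\lambda n\gamma.$$
Since $\lambda\le m$, Pinsker's inequality bounds the total variation distance by $\epsilon/(8W)$. We can therefore evaluate the nonlinear term under $X'$. ∎

### 3.3 The Perceptron and integer weights

**Corollary 6.** Let $f$ be a halfspace.

(a) Suppose that each of $T$ examples is $\sigma$-diffuse conditionally on the past and is labeled by $f$. The Perceptron makes at most $\epsilon T+n^2m^{O(m)}$ mistakes in expectation.

(b) For every $\sigma$-diffuse $X$, some halfspace with integer weights of total magnitude $n\,m^{O(m)}$ agrees with $f$ with probability at least $1-\epsilon$.

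*Proof.* (a) Let $M$ be the number of updates, and let $B$ be the number of examples with $|\langle v^*,\bar x\rangle|<1$. The final Perceptron vector has squared length at most $(n+1)M$, and its inner product with $v^*$ is at least $M-B$. Hence $M-B\le W\sqrt{(n+1)M}$, which gives $M\le2B+(n+1)W^2$. By (1), $\mathbb EB\le\epsilon T/6$.

(b) Round the coordinates of $\sqrt{(n+1)m}\,v^*$ to adjacent integers, independently and without bias. At a fixed point with $|\langle v^*,\bar x\rangle|\ge1$, Hoeffding's inequality shows that the sign is preserved with probability at least $1-2e^{-2m}$. The expected error is below $\epsilon$, so some rounding works. ∎

## 4 Margins and sharp bounds on the precision

We first shrink the weights of a halfspace without changing any of its values. This gives the margin theorem and the robust Chow theorem. We then show that the bound cannot be improved, and that it fails under unbiasedness alone.

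### 4.1 Shrinking weights via a volume bound

**Lemma 7.** Let $A$ be a $d\times N$ integer matrix and let $y_1,\dots,y_d\in[-1,1]^N$. Then
$$|\det(Ay_1,\dots,Ay_d)|\le d!\,\det(AA^T).$$

*Proof.* Let $Y$ be a uniformly random column of $A$. The body $N\,\Gamma Y$ contains the convex hull of the points $\pm Ay_j$, whose volume is $2^d|\det(Ay_1,\dots,Ay_d)|/d!$. The minors of $A$ are integers, so
$$\operatorname{vol}(N\,\Gamma Y)=2^d\sum_S|\det A_S|\le2^d\sum_S(\det A_S)^2=2^d\det(AA^T).$$
The last step is the Cauchy–Binet formula. ∎

**Lemma 8 (Shrinking).** Let $V\subseteq\mathbb R^n$ be rational, of dimension $r$ and height $H$, and put $K_V=(r+2)!\,H^2$. Let $a(x)=a_0+\langle w',x\rangle$ with $w'\in V$.

(a) For every $b>0$ there is $u\in\mathbb R^{n+1}$ with $\|u\|_1\le K_Vb$ such that, for all $x\in\{\pm1\}^n$,
$$\langle u,\bar x\rangle=a(x)\ \text{ if }|a(x)|<b,\qquad\operatorname{sgn}(a(x))\langle u,\bar x\rangle\ge b\ \text{ otherwise.}\tag{2}$$

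(b) If $\ell(x)=a(x)+\langle\eta,x\rangle$ represents $f$, then $f$ has a representation $v$ with $\|v\|_1\le2K_V(1+\|\eta\|_1)$ and $|\langle v,\bar x\rangle|\ge\min(1,|\ell(x)|)$ for all $x$.

*Proof.* (a) Put $d=r+1$. Let the rows of $A$ be a basis of the lattice of integer points in $\mathbb R\times V$, so that $\det AA^T=H^2$.

The constraints (2) define a polyhedron in $\mathbb R\times V$. It contains $(a_0,w')$. It contains no line, because the vectors $\bar x$ span $\mathbb R^{n+1}$. Let $u$ be a vertex. The constraints that are tight at $u$ give points $x^{(1)},\dots,x^{(d)}$ such that the vectors $A\bar x^{(j)}$ are linearly independent and $|\langle u,\bar x^{(j)}\rangle|\le b$.

For $y\in[-1,1]^{n+1}$, write $Ay=\sum_jc_jA\bar x^{(j)}$. In Cramer's rule for $c_j$, the denominator is a nonzero integer, and Lemma 7 bounds the numerator by $d!H^2$. Since $u$ lies in the row space of $A$,
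$$|\langle u,y\rangle|=\Big|\sum_jc_j\langle u,\bar x^{(j)}\rangle\Big|\le d\cdot d!\,H^2b\le K_Vb.$$
Maximizing over $y$ gives the bound on $\|u\|_1$.

(b) Take $b=1+\|\eta\|_1$ and $v=u+(0,\eta)$. If $|a(x)|<b$, then $\langle v,\bar x\rangle=\ell(x)$. Otherwise $\ell(x)$ and $\langle v,\bar x\rangle$ both have the sign of $a(x)$ and magnitude at least $1$. ∎

To apply the lemma we need a suitable scale and subspace. Both can be found from a single reference distribution. Let $R=U-U'$, where $U,U'\in\{0,1\}^n$ have independent Bernoulli$(1/4)$ coordinates.

**Lemma 9 (Choice of scale).** For every halfspace $f$ and integer $m\ge2$, there are a representation $\ell(x)=w_0+\langle w'+\eta,x\rangle$ and a rational subspace $V\ni w'$ such that:

(a) $K_V$ and $\|\eta\|_2$ are at most $m^{O(m)}$;

(b) $\Pr(|\ell(X)|<1)\le2e^{-\sigma m}$ for every $\sigma$ and every $\sigma$-diffuse $X$.

*Proof.* Start from any representation $\ell(x)=w_0+\langle w,x\rangle$. With $G$ a standard Gaussian variable, define
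$$\Psi(w)=\mathbb Ee^{-2\langle w,R\rangle^2}=\mathbb Ee^{2iG\langle w,R\rangle}=\mathbb E\prod_j\big(1-\tfrac34\sin^2(Gw_j)\big).$$
For $\sigma$-diffuse $X$,
$$\Pr(|\ell(X)|<1)\le2\,\mathbb Ee^{-\ell(X)^2/2}=2\,\mathbb Ee^{iG\ell(X)}\le2\,\mathbb Ee^{-\sigma\sum_j\sin^2(Gw_j)}\le2\,\Psi(w)^{\sigma/2}.$$
The last step uses Jensen's inequality and $e^{-2z}\le1-\frac34z$ on $[0,1]$.

If some positive multiple of $\ell$ has $\Psi=e^{-2m}$, replace $\ell$ by that multiple. Otherwise, by continuity, every positive multiple has $\Psi>e^{-2m}$, and we choose one with $|\ell|\ge1$ on the whole cube. In both cases (b) holds and $\Psi(w)\ge e^{-2m}$. Hence
$$\Pr\big(|\langle w,R\rangle|\le\sqrt{2m}\big)\ge e^{-2m}-e^{-4m}\ge e^{-3m}.$$
Apply Proposition 14 to $w/\sqrt{2m}$ with $k=\max(3m,k_0)$, and let $w'$ be the orthogonal projection of $w$ onto the resulting subspace. This gives (a). ∎

**Theorem 10 (One representation for all distributions).** There is a constant $C$ such that every halfspace on $\{\pm1\}^n$ has a representation $v$ with $\|v\|_1\le1$ and
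$$\Pr\big(|\langle v,\bar X\rangle|<n^{-1/2}m^{-Cm}\big)\le2e^{-\sigma m}$$
for every integer $m\ge2$, every $\sigma\in(0,1/2]$ and every $\sigma$-diffuse $X$.

*Proof.* For each $m$, combine Lemma 9 with Lemma 8(b), using $\|\eta\|_1\le\sqrt n\|\eta\|_2$. We get a representation $v_m$ with $\|v_m\|_1\le\sqrt n\,m^{O(m)}$ and $\Pr(|\langle v_m,\bar X\rangle|<1)\le2e^{-\sigma m}$.

Put $v=\sum_{m\ge2}2^{-m}v_m/\|v_m\|_1$. At every $x$, all terms of $\langle v,\bar x\rangle$ have the sign $f(x)$. So $v$ represents $f$, and $|\langle v,\bar x\rangle|\ge2^{-m}|\langle v_m,\bar x\rangle|/\|v_m\|_1$ for each $m$. ∎

**Theorem 11 (Robust Chow theorem).** Let $X$ be $\sigma$-diffuse. Let $f$ be a halfspace, let $|g|\le1$, and suppose $\mathbb E|f-g|\ge\epsilon$.

(a) $\|\chi(f)-\chi(g)\|_\infty\ge n^{-1/2}m^{-O(m)}$.

(b) If $X$ has mean $\mu$ and $\operatorname{Cov}(X)\preceq\Lambda I$ with $\Lambda\ge1$, then $\|\mathbb E[(f-g)(1,X-\mu)]\|_2\ge\Lambda^{-1}m^{-O(m)}$.

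*Proof.* (a) By (1) and Lemma 3, $\langle v^*,\chi(f)-\chi(g)\rangle\ge\epsilon/2$. Divide by $\|v^*\|_1\le W$ and use $\epsilon\ge e^{-m}$.

(b) Take $\ell$, $V$ and $\eta$ from Lemma 9, and let $K=\max(K_V,\|\eta\|_2)$. Put $\zeta(x)=\langle\eta,x-\mu\rangle$. Apply Lemma 8(a) to $a=\ell-\zeta$ with $b=8K^3\Lambda e^m$, and set $\ell'(x)=\langle u,\bar x\rangle+\zeta(x)$.

Where $|\zeta|\le b/2$, the argument for Lemma 8(b) gives $f\ell'\ge\min(1,|\ell|)$. Elsewhere,
$$(1-f\ell')_+\le1+Kb+|\zeta|\le4K|\zeta|\le8K\zeta^2/b.$$
Since $\mathbb E\zeta^2\le\Lambda K^2$, we get $\mathbb E(1-f\ell')_+\le2e^{-\sigma m}+e^{-m}\le\epsilon/4$. Lemma 3 gives $\mathbb E[(f-g)\ell']\ge\epsilon/2$.

As a linear form in $(1,x-\mu)$, the function $\ell'$ has a coefficient vector of length at most $2\|u\|_1+\|\eta\|_2\le\Lambda m^{O(m)}$. The Cauchy–Schwarz inequality completes the proof. ∎

### 4.2 A matching example for smoothed data

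**Theorem 12.** There are constants $c,\epsilon_0>0$ with the following property. If $\sigma\le1/4$, $\epsilon\le\epsilon_0$ and $n\ge m$, then some $\sigma$-smoothed $X\in\{\pm1\}^n$ has $\kappa_X(\epsilon)\le n^{-1/2}m^{-cm}$.

*Proof idea.* As in [DDFS14], we start from Håstad's halfspace. It gives a distribution on a hyperplane $\langle u,a\rangle=1$ whose mean is tiny. The noise leaves these coordinates untouched with probability greater than $\epsilon$. The remaining coordinates supply a threshold that fluctuates around $1$ by about $n^{-1/2}$, and the contributions from its two sides nearly cancel. □

We specify $g$ through a random variable $\phi\in[0,1]$ defined jointly with $X$. The function $g(x)=f(x)(1-2\,\mathbb E[\phi\mid X=x])$ satisfies
$$\mathbb E|f-g|=2\,\mathbb E\phi,\qquad\chi(f)-\chi(g)=2\,\mathbb E[\phi f(X)\bar X].\tag{3}$$

*Proof.* Put $d=\lfloor m/4\rfloor$ and $N=n-d$. Both are large when $\epsilon_0$ is small.

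Let $h$ be Håstad's halfspace on $d-1$ variables. Let $z\ne0$ be the shortest vector in the convex hull of the points $h(x)\bar x\in\{\pm1\}^d$, and put $u=z/\|z\|_2^2$. Each of these points has inner product at least $1$ with $u$. Rounding $du$ to the nearest integer vector therefore gives a representation of $h$, so $\|z\|_2\le d^{-\Omega(d)}$. Let $a$ be a random one of these points with $\mathbb Ea=z$. Since $\langle u,z\rangle=1$, we have $\langle u,a\rangle=1$ almost surely.

Obtain $a'$ from $a$ by flipping each coordinate with probability $\sigma$, and let $E$ be the event that nothing is flipped. Independently, let $\tau$ be a uniform sign, and let $Y\in\{\pm1\}^N$ have independent coordinates of mean $1/2$. Put $X=\tau(a',Y)$. This vector is $\sigma$-smoothed, because $Y$ can be generated by flipping independent signs of mean $1/(2-4\sigma)\le1$.

Let $f(x,y)$ be a halfspace that agrees with the sign of $\langle u,x\rangle-\frac2N\sum_jy_j$ wherever this is nonzero. The variable $Q=\frac2N\sum_jY_j$ has mean $1$ and variance $3/N$. Define
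$$E_-=\{Q<1\},\quad E_+=\{Q>1\},\quad p_\pm=\Pr(E_\pm),\quad q_\pm=\mathbb E[Q\mathbf 1_{E_\pm}].$$
Then $|q_\pm-p_\pm|\le\sqrt{3/N}$. By the central limit theorem, all four numbers lie in $[1/3,2/3]$. Take
$$\phi=\mathbf 1_E\,(q_+\mathbf 1_{E_-}+q_-\mathbf 1_{E_+}).$$
We have $2\,\mathbb E\phi\ge\frac49e^{-2\sigma d}=\Omega(\sqrt\epsilon)$, which is at least $\epsilon$.

On $E\cap E_-$ we have $f(X)\bar X=(\tau,a,Y)$, and on $E\cap E_+$ we have $f(X)\bar X=-(\tau,a,Y)$. By exchangeability, $\mathbb E[Y_j\mathbf 1_{E_\pm}]=q_\pm/2$. Consequently
$$\mathbb E[\phi f(X)\bar X]=\Pr(E)\,\big(0,\ (q_+p_--q_-p_+)z,\ 0\big).$$
Its length is at most $\sqrt{3/N}\,\|z\|_2$. The claim follows from (3). ∎

Theorem 11(a) was deduced from Theorem 10, so the margin in Theorem 10 is also optimal up to the constant $C$.

### 4.3 Unbiased distributions

Smoothed distributions and fields of bounded width are unbiased. That property alone gives a quasi-polynomial bound and no more.

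**Theorem 13.** (a) If $X$ is $\sigma$-unbiased and $n\ge m$, then $\kappa_X(\epsilon)\ge n^{-O(m)}$.

(b) For $\sigma=1/5$, sufficiently small $\epsilon$ and $n\ge m^2$, some $\sigma$-unbiased $X$ has $\kappa_X(\epsilon)\le n^{-\Omega(m)}$.

*Proof.* (a) Take a representation $\ell(x)=w_0+\langle w,x\rangle$. For $J\subseteq[n]$, let $\operatorname{sep}(J)$ be the minimum of $|\sum_{j\in J}c_jw_j|$ over nonzero $c\in\{0,\pm1\}^J$, with $\operatorname{sep}(\emptyset)=\infty$. Perturb and rescale $\ell$ so that $\max_{|J|=m}\operatorname{sep}(J)=1$.

Fix a maximizing $J$ and condition on the coordinates outside it. At most one assignment to $J$ has $|\ell|<1$. So $\Pr(|\ell(X)|<1)\le(1-\sigma)^m\le\epsilon/12$.

Now let $I$ be an inclusion-maximal set with $\operatorname{sep}(I)>1$. Then $|I|<m$, and every $w_j$ is within $1$ of a $\{0,\pm1\}$-combination of the weights indexed by $I$. Thus $w=A^Tw_I+\eta$, where $\|\eta\|_\infty\le1$ and $A\in\{0,\pm1\}^{I\times n}$ contains an identity submatrix. By Hadamard's inequality, the row space of $A$ has height at most $n^{m/2}$. Lemma 8(b) gives a representation of $\ell_1$-norm $n^{O(m)}$, and Lemma 3 gives the claim.

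(b) Put $r=\lfloor\log_3(1/\epsilon)\rfloor$ and $M=\lfloor n/(8r)\rfloor\ge n^{1/3}$. Form $r$ blocks of $8M$ coordinates, and let $s_l(x)$ be half the sum over block $l$. For $z\in\mathbb Z^r$ with $\|z\|_\infty\le M$, define a distribution on the cube by
$$\nu_z(x)\propto4^{-\|s(x)-z\|_1}.$$
One flip changes $\nu_z(x)$ by a factor of at most $4$. Every mixture of these distributions is therefore $\frac15$-unbiased.

For every $j$ we have $\binom{8M}{4M+j}\le2^{|j-z_l|}\binom{8M}{4M+z_l}$, because a step from $z_l$ toward $0$ multiplies the binomial coefficient by at most $5/3$. Hence $\nu_z(s_l=z_l)\ge1/3$. The blocks are independent under $\nu_z$, so $\nu_z(s=z)\ge3^{-r}$.

Let $z^{(1)}=\mathbf e_1$ and $z^{(j)}=\mathbf e_j-M\mathbf e_{j-1}$ for $2\le j\le r$. Draw an index $J$ with $\Pr(J=j)\propto M^{1-j}$. The sum defining $\mathbb Ez^{(J)}$ telescopes, and gives $\|\mathbb Ez^{(J)}\|_2\le M^{1-r}$. Draw a uniform sign $\tau$, put $Z=\tau z^{(J)}$, and draw $X$ from $\nu_Z$.

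Let $f$ be a halfspace that agrees with the sign of $\sum_l(2M)^ls_l(x)$ wherever this is nonzero. Then $f(X)=\tau$ whenever $s(X)=Z$. Take
$$\phi=3^{-r}\,\mathbf 1[s(X)=Z]\big/\nu_Z(s=Z).$$
We have $\mathbb E\phi=3^{-r}\ge\epsilon$. By symmetry, the coordinates of $\mathbb E[\phi f(X)\bar X]$ in block $l$ all equal $3^{-r}\mathbb Ez^{(J)}_l/(4M)$, and the other coordinates vanish. By (3), the Chow vectors are at distance at most $M^{1-r}$. ∎

## 5 A rational subspace of small height, without dependence on the dimension

It remains to prove the inverse Littlewood–Offord statement used in Lemma 9. We sketch the argument before giving the details.

Suppose that $R$ lands in the slab $D=\{x:|\langle w,x\rangle|\le1\}$ with probability $e^{-k}$. Let $V$ be a largest rational subspace that is orthogonal to almost all of $D$. If $V$ had large height, or if $w$ were far from $V$, there would be many frequencies that are well separated modulo $\mathbb Z^n$ and almost orthogonal to most of $D$.

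The corresponding characters are all close to $1$ on sums of $s$ such points. They are also nearly orthogonal under a product of binomial distributions. So their number is at most about the inverse of the binomial probability of the sumset. The obvious lower bound on that probability is $e^{-ks}$. Lemma 16 improves it to $s^{-O(k)}$.

Jain, Sah and Sawhney [JSS21] compared iterated sumsets with binomial distributions in their work on subset sums. The symmetric-polynomial calculation in Lemma 16 is of the kind that Han and Niles-Weed [HN24] use for permutation mixtures.

### 5.1 Formal argument

Let $k\ge k_0$ be an integer, where $k_0$ is a large constant. Call a set $\Xi\subseteq\mathbb R^n$ *separated* if the difference of any two distinct elements is at Euclidean distance more than $1/k$ from $\mathbb Z^n$.

**Proposition 14.** If $\Pr(|\langle w,R\rangle|\le1)\ge e^{-k}$, then some rational subspace $V$ has dimension less than $3k$, height at most $k^{O(k)}$, and distance at most $k^{O(k)}$ from $w$.

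*Proof.* Let $D=\{x\in\{0,\pm1\}^n:|\langle w,x\rangle|\le1\}$. Call a rational subspace $V$ of dimension $r$ *admissible* if $r\le3k$ and $\Pr(R\in D\setminus V^\perp)\le re^{-2k}$. The zero subspace is admissible. Take an admissible $V$ of largest dimension $r$, and put $D'=D\cap V^\perp$. Then $\Pr(R\in D')\ge e^{-k}/2$.

On $V^\perp$, some $r$ coordinates are determined by the others. No value of $R_j$ has probability above $5/8$, so $\Pr(R\in V^\perp)\le(5/8)^r$. Since $(5/8)^{3k}<e^{-k}/2$, we have $r<3k$.

Maximality has the following consequence:
$$\text{if }|\langle\xi,x\rangle|\le\tfrac12\text{ on }D',\ \ u\in\mathbb Z^n\ \text{ and }\ \|\xi-u\|_2\le1/k,\ \text{ then }u\in V.\tag{4}$$
Indeed, a point $x\in D'$ with $\langle u,x\rangle\ne0$ has $|\langle\xi-u,x\rangle|\ge1/2$. By Hoeffding's inequality, these points have total probability at most $2e^{-k^2/8}\le e^{-2k}$. If $u$ were outside $V$, then $V+\mathbb Ru$ would be a larger admissible subspace.

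*Height.* Choose a maximal set $\Xi\subseteq V$ whose points are at distance more than $1/k$ from one another modulo $V\cap\mathbb Z^n$. Balls of radius $1/k$ around these points cover the torus $V/(V\cap\mathbb Z^n)$, and each ball has volume at most $1$. So the height is at most $|\Xi|$. All vectors of $V$ are orthogonal to $D'$, so $\Xi$ is separated by (4). Lemma 15 gives $|\Xi|\le k^{O(k)}$.

*Distance.* Let $\eta$ be the projection of $w$ onto $V^\perp$, and assume $\eta\ne0$. Consider the vectors $\xi_j=j\eta/\|\eta\|_2$ for integers $0\le j\le\|\eta\|_2/(6k^4)$. On $D'$ we have $\langle\eta,x\rangle=\langle w,x\rangle$, so $|\langle\xi_j,x\rangle|\le1/(6k^4)$. The difference of two distinct $\xi_j$ is at distance at least $1$ from $V$, so these vectors are separated by (4). Lemma 15 gives $\|\eta\|_2\le6k^4\cdot k^{O(k)}$. ∎

**Lemma 15 (Packing).** Let $D\subseteq\{0,\pm1\}^n$ satisfy $\Pr(R\in D)\ge e^{-2k}$. Let $\Xi$ be a finite separated set with $|\langle\xi,x\rangle|\le1/(6k^4)$ for all $\xi\in\Xi$ and $x\in D$. Then $|\Xi|\le k^{O(k)}$.

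*Proof.* Let $Y\in\{0,1\}^{2n}$ be $(U,U')$ conditioned on $R\in D$. Put $p_j=\mathbb EY_j$ and $q_j=\mathbb E[Y_j\mid Y_{<j}]$. The relative entropy of $Y$ with respect to $(U,U')$ is at most $2k$. The chain rule and Pinsker's inequality give
$$\sum_j\big[(p_j-\tfrac14)^2+\operatorname{Var}q_j\big]=\sum_j\mathbb E(q_j-\tfrac14)^2\le k.$$
Call $j$ *bad* if $|p_j-\frac14|>\frac18$. At most $64k$ indices are bad, and the others have $p_j(1-p_j)\ge1/10$. The numbers $\beta_j\le1$ of Lemma 16 therefore sum to at most $64k+10k$.

Apply that lemma with $s=k^4$, and let $\mathcal S$ be the support of $S$. The relative entropy is at least $-\ln\Pr(B\in\mathcal S)$, so
$$\Pr(B\in\mathcal S)\ge p:=\exp(-74k(1+4\ln k)).$$

Divide $[0,1)$ into $k^2$ equal intervals. Classify each $\xi\in\Xi$ by the intervals that contain $\xi_j\bmod1$, for the bad indices $j\le n$. There are at most $k^{128k}$ classes. Fix a nonempty class $\Xi'$, and write $\|\cdot\|_{\mathbb T}$ for the distance to the nearest integer. For distinct $\xi,\xi'\in\Xi'$,
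$$\sum_{j\le n,\ j\text{ not bad}}\|\xi_j-\xi'_j\|_{\mathbb T}^2\ge\frac1{k^2}-\frac{64k}{k^4}\ge\frac3{4k^2}.$$

Define
$$F(y,y')=\frac1{|\Xi'|}\sum_{\xi\in\Xi'}e^{2\pi i\langle\xi,y-y'\rangle}.$$
For $(y,y')\in\mathcal S$, the vector $y-y'$ is a sum of $s$ points of $D$. Every phase then lies in $[-\pi/3,\pi/3]$, so $|F(y,y')|\ge1/2$.

For an index $j$ that is not bad,
$$|\mathbb Ee^{2\pi izB_j}|=\big(1-4p_j(1-p_j)\sin^2\pi z\big)^{s/2}\le e^{-0.8s\|z\|_{\mathbb T}^2}.$$
Expanding the square now gives
$$p/4\le\mathbb E|F(B)|^2\le1/|\Xi'|+e^{-0.6k^2}.$$
The last term is at most $p/8$ for $k\ge k_0$. Hence $|\Xi'|\le8/p=k^{O(k)}$. ∎

**Lemma 16 (Sums of independent copies).** Let $Y\in\{0,1\}^N$ be any random vector, and put
$$p_j=\mathbb EY_j,\qquad\beta_j=\operatorname{Var}(\mathbb E[Y_j\mid Y_{<j}])/\operatorname{Var}Y_j,$$
with $\beta_j=0$ if $Y_j$ is constant. Let $S$ be a sum of $s$ independent copies of $Y$, and let $B$ have independent Binomial$(s,p_j)$ coordinates. Then
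$$\mathrm{KL}(S\,\|\,B)\le(1+\ln s)\sum_j\beta_j.$$

*Proof.* Let $\mathcal F_j$ be generated by the first $j-1$ coordinates of all $s$ copies. By the chain rule and convexity,
$$\mathrm{KL}(S\|B)\le\sum_j\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(S_j\mid\mathcal F_j)\,\|\,B_j\big).$$
Constant coordinates contribute nothing. Fix any other $j$, and write $p=p_j$ and $\beta=\beta_j$.

Given $\mathcal F_j$, the $j$th coordinates of the copies are independent bits, with means $q^{(1)},\dots,q^{(s)}$. Their density with respect to independent Bernoulli$(p)$ bits $y_1,\dots,y_s$ is $\prod_l(1+b_lz_l)$, where
$$b_l=\frac{q^{(l)}-p}{\sqrt{p(1-p)}},\qquad z_l=\frac{y_l-p}{\sqrt{p(1-p)}}.$$
The density of their sum is the average of this product over permutations of the bits. With $P_a$ the elementary symmetric polynomial of degree $a$, this average is
$$\sum_{a=0}^sP_a(b)P_a(z)\Big/\binom sa.$$
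Under the reference measure, the $P_a(z)$ are orthogonal and have squared norms $\binom sa$. Relative entropy is at most the logarithm of the second moment of the density, which is $\ln\sum_aP_a(b)^2/\binom sa$.

The $b_l$ are independent, with mean $0$ and variance $\beta\le1$. So $\mathbb EP_a(b)^2=\binom sa\beta^a$. By Jensen's inequality, coordinate $j$ contributes at most
$$\ln\sum_{a=0}^s\beta^a\le\sum_{a=1}^s\frac{\beta^a}a\le(1+\ln s)\beta.$$
The first inequality holds because the power series of $\exp(\sum_{a=1}^s\beta^a/a)$ has nonnegative coefficients and agrees with $1/(1-\beta)$ through degree $s$. ∎
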